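# Gap Safe Screening Beyond Convexity: Certified Zeros and Global Optimality in Non-Negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe screening proves that some coordinates of the solution of a convex problem are zero before that solution is known. Dantas, Soubies and Févotte proposed carrying it over to non-negative matrix factorization (NMF), which is NP-hard and has no known tractable duality gap that vanishes at the solution. We construct such a rule. Given any data matrix and any candidate factorization, a polynomial-time test either abstains or returns a sphere that contains *every global minimizer*, up to permutation and scaling. The radius is proportional to the violation of the first-order conditions, so the sphere certifies both zeros and global optimality.

We then prove that the rule succeeds on noisy products of random factors. The factors may have any fixed density below one half, the rank may grow as a power of the dimension, and the entrywise noise may be far larger than the signal. With high probability, a polynomial-time algorithm converges linearly to the unique global minimizer, certifies its progress, and identifies the exact zero pattern of that minimizer.

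## 1 Introduction

A safe screening rule removes variables from an optimization problem, together with a proof that they vanish at the optimum (El Ghaoui et al., 2012). Gap Safe rules obtain this proof from a duality gap and a curvature bound (Ndiaye et al., 2017). Dantas et al. (2021) showed that the curvature is only needed on a set known to contain the solution, and that each safe sphere can serve as that set for the next one. They singled out NMF as a promising application, since its standard solver (Lee and Seung, 2001) reaches zeros only in the limit.

The obstacle is non-convexity. One may screen the convex subproblem in one factor, but the conclusion expires when the other factor moves. A rule that is safe for NMF itself must exclude all better factorizations, however distant, although NMF is NP-hard (Vavasis, 2009).

**A short review of existing guarantees.** Screening has been used with non-convex penalties through their convex majorizers (Rakotomamonjy et al., 2019), which gives no statement about global minimizers. NMF solvers, including recent ones (Lu et al., 2026), are usually checked through first-order conditions.

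Provable NMF algorithms rely on separability (Donoho and Stodden, 2003; Arora et al., 2012) or on a generative model (Anandkumar et al., 2014; Li et al., 2016). On noisy data they approximate the *generating* factors, which are not the minimizer of the NMF objective. Bjorck et al. (2021) study that objective along typical directions.

On the geometric side, exact NMF is unique when both factors are sufficiently scattered (Huang et al., 2014). This condition is NP-hard to check and is tested in practice by global non-convex optimization (Gillis and Luce, 2024). Local uniqueness was studied through rigidity theory by Krone and Kubjas (2021).

Algorithms that certify global optimality on typical inputs (Bandeira, 2016) exist for phase synchronization (Bandeira et al., 2017) and $k$-means (Iguchi et al., 2017). We know of no such result for noisy NMF of general rank.

**Problem statement and standing assumptions.** Given $Y\in\mathbb R^{m\times n}$ and a rank $K$, we consider

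$$
U^\star\in\operatorname*{argmin}_{U=(W,H)\in\mathbb R_+^{m\times K}\times\mathbb R_+^{n\times K}}\ P(U):=\tfrac12\|Y-WH^{\mathsf T}\|^2. \tag{1}
$$

The minimum $P^\star$ is attained, because the matrices of non-negative rank at most $K$ form a closed set. The safety results assume nothing about $Y$, which may have negative entries.

**Contributions and outline.** Section 2 defines safe spheres for (1). Section 3 constructs them in two stages, following the scheme of Dantas et al. (2021).

- Theorem 4 confines all competing factorizations to a coarse sphere. It rests on a cubic identity that can be found by semidefinite programming.
- Theorem 5 uses the zeros of the iterate to obtain curvature inside that sphere. This yields a vanishing optimality gap and a vanishing radius.

Section 4 contains the main result, Theorem 7: on noisy products of random factors, the rule certifies the global minimizer and all of its zeros in polynomial time. Proofs are in the appendices.

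## 2 Safe Screening for Matrix Factorization

### 2.1 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. The positive and negative parts are $[x]^\pm=\max(\pm x,0)$. A pair $U=(W,H)$ is treated as a single vector with entries $U_e$, and $\mathcal B(U,r)$ is the closed ball of radius $r$ around it.

Two pairs are *equivalent* if they have the form $(W,H)$ and $(W\Pi D,H\Pi D^{-1})$, with $\Pi$ a permutation matrix and $D$ positive diagonal. If $\Pi=I$, one is a *rescaling* of the other.

To a feasible $U$ we attach

$$
X=WH^{\mathsf T},\qquad R=Y-X,\qquad \sigma=\min\{\sigma_K(W),\sigma_K(H)\},\qquad L=\max\{\|W\|_{\rm op},\|H\|_{\rm op}\},
$$

where $\sigma_K$ is the $K$-th singular value. The rule abstains if $\sigma=0$.

### 2.2 Optimality Conditions

For $\Delta=(\Delta_W,\Delta_H)$, let $J_U\Delta=\Delta_WH^{\mathsf T}+W\Delta_H^{\mathsf T}$. The gradient is $\nabla P(U)=-J_U^*R=-(RH,R^{\mathsf T}W)$. If $U'=U+\Delta$ has product $X'$, then $X'-X=J_U\Delta+\Delta_W\Delta_H^{\mathsf T}$. Therefore

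$$
\begin{aligned}
P(U')-P(U)&=-\langle R,X'-X\rangle+\tfrac12\|X'-X\|^2\\
&\ge\langle\nabla P(U),\Delta\rangle+\tfrac12\|X'-X\|^2-\tfrac12\|R\|_{\rm op}\|\Delta\|^2.
\end{aligned}\tag{2}
$$

At a minimizer, the gradient is non-negative and vanishes on the support. We measure the violation of these conditions by

$$
\chi(U)^2=\sum_{U_e>0}\nabla P(U)_e^2+\sum_{U_e=0}\big([\nabla P(U)_e]^-\big)^2 .
$$

On the tangent cone $\mathcal T_U=\{\Delta:\Delta_e\ge0\text{ whenever }U_e=0\}$, we have $\langle\nabla P(U),\Delta\rangle\ge-\chi(U)\|\Delta\|$.

### 2.3 Safe Screening Rules

**Definition 1 (Safe Sphere).** The ball $\mathcal B(U,r)$ is *safe* if every feasible $U'$ with $P(U')\le P(U)$ has no zero column in either factor and is equivalent to a point of $\mathcal B(U,r)$.

Meilă (2018) localizes a whole sublevel set in this way for clustering.

**Proposition 2 (Screening Test).** *Let $\mathcal B(U,r)$ be safe, and let $\mathrm{Lip}(r)=\|R\|_{\rm op}+3(L+r)^2$. Every global minimizer is equivalent to a pair $U^\star$ such that, for all entries $e$,*

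$$
\nabla P(U)_e>r\,\mathrm{Lip}(r)\implies U^\star_e=0,\qquad\qquad U_e>r\implies U^\star_e>0 .
$$

The proof is in Appendix B.

## 3 From a Global Safe Set to Local Regularity

### 3.1 An Initial Safe Sphere

The competitors of $(W,H)$ are essentially the pairs $(WQ,HQ^{-\mathsf T})$ that remain non-negative. We therefore need to control the vectors $q$ with $Wq\ge0$. Fix $\tau\in(0,1)$ and define

$$
\Phi(q)=\tau\sum_kq_k^3-(1+\tau)\|q\|^2+\tfrac12(\mathbf 1^{\mathsf T}q)\big((1-\tau)\|q\|^2+1+\tau\big).
$$

On the unit sphere,

$$
\Phi(q)=\mathbf 1^{\mathsf T}q-1-\tau\Big(1-\sum_kq_k^3\Big). \tag{3}
$$

The inequality $\Phi(q)\ge0$ thus strengthens $\mathbf 1^{\mathsf T}q\ge\|q\|$, which is the inequality behind the sufficiently scattered condition of Huang et al. (2014). We certify it with sum-of-squares multipliers (Parrilo, 2003).

**Definition 3 (Witness).** A *witness* for $W$ is a family $S=(S_i)_{i\le m}$ of positive semidefinite matrices of order $K+1$. Write $S_i(q)=(q,1)^{\mathsf T}S_i(q,1)$ and $\|S\|^2=\sum_i\|S_i\|^2$. The *error* $\zeta(W,S)$ is the sum of the absolute values of the coefficients of the polynomial

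$$
\Phi(q)-\sum_i(Wq)_i\,S_i(q).
$$

Witnesses for $H$ are defined in the same way.

The choice of $\Phi$ comes from the following identity. Let $p=(1-\tau)/2$, and let $b$ have independent Bernoulli$(p)$ entries. Put

$$
S_b(q)=\frac{\big((b-p\mathbf 1)^{\mathsf T}q-(1-p)\big)^2}{1-p}.
$$

The variable $(b-p\mathbf 1)^{\mathsf T}q$ has mean zero, variance $p(1-p)\|q\|^2$ and third moment $p(1-p)\tau\sum_kq_k^3$. Expanding the square gives

$$
\mathbb E\big[(b^{\mathsf T}q)\,S_b(q)\big]=p\,\Phi(q). \tag{4}
$$

Only moments of order at most three enter (4). Polynomially many random rows therefore reproduce it accurately, even if none of them is close to a coordinate axis.

**Theorem 4 (Initial Safe Sphere).** *Let $U$ be feasible with $\sigma>0$, and let $S,S'$ be any witnesses for $W,H$. Set*

$$
\varepsilon=\frac{\sqrt{8K}\,\|R\|_{\rm op}}{\sigma^2},\qquad
\delta=\max\big\{\zeta(W,S)+4\varepsilon\sigma\|S\|,\ \zeta(H,S')+4\varepsilon\sigma\|S'\|\big\},\qquad
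\eta=\sqrt{\frac{3K(\varepsilon+3\delta)}{\tau}} .
$$

*If $\eta\le1/2$, then $\mathcal B(U,4L\eta)$ is safe.*

The proof is in Appendix A. Minimizing $\delta$ over the witnesses is a semidefinite program of polynomial size. Solving it inexactly does not affect safety.

### 3.2 The Gap Safe Sphere and Its Refinement

The radius in Theorem 4 stays positive on noisy data. To shrink it we need curvature, but $J_U$ vanishes on the $K^2$-dimensional space

$$
\mathcal N_U=\{\Gamma_U(T):=(WT,-HT^{\mathsf T})\ :\ T\in\mathbb R^{K\times K}\}.
$$

Diagonal matrices $T$ correspond to rescalings. We account for them by the vector $\mathrm{bal}_U(\Delta)=\operatorname{diag}(W^{\mathsf T}\Delta_W-H^{\mathsf T}\Delta_H)$. The other directions must be blocked by the zeros of $U$. Define

$$
\|\Delta\|_U^2=\|J_U\Delta\|^2+\|\mathrm{bal}_U(\Delta)\|^2,\qquad
\kappa(U)=\min\{\|\Delta\|_U:\ \Delta\in\mathcal T_U,\ \|\Delta\|=1\}.
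$$

This is a quantitative form of the infinitesimal rigidity of Krone and Kubjas (2021).

**Theorem 5 (Gap Safe Sphere).** *Let $\mathcal B(U,r)$ be safe and let $\kappa\le\kappa(U)$. Suppose that*

$$
\alpha(r):=\big([\kappa-2r]^+\big)^2-\|R\|_{\rm op}>0 .
$$

*Then $P(U)-P^\star\le\mathrm{Gap}:=\chi(U)^2/(2\alpha(r))$, and $\mathcal B(U,r')$ is safe for*

$$
r'=\sqrt{\frac{8\,\mathrm{Gap}}{\alpha(r)}}=\frac{2\chi(U)}{\alpha(r)} .
$$

*In particular, if $\chi(U)=0$, then $U$ is the unique global minimizer up to equivalence.*

The definition of $\kappa(U)$ is a non-convex program. It can nevertheless be bounded with a loss that does not depend on $m$ or $n$.

**Proposition 6.** *Let $(\pi_a)_{a\le K^2}$ be an orthonormal basis of $\mathcal N_U$, and let*

$$
c_a=\min\{\|\Delta\|_U:\ \Delta\in\mathcal T_U,\ |\langle\pi_a,\Delta\rangle|=1\},\qquad
\hat\kappa=\Big(\sigma^{-2}+\sum_ac_a^{-2}\Big)^{-1/2},
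$$

*with $\hat\kappa=0$ if some $c_a=0$. Then*

$$
\frac{\min\{\sigma,\kappa(U)\}}{K+1}\le\hat\kappa\le\kappa(U).
$$

Each $c_a$ is obtained from two convex quadratic programs. Both results are proved in Appendix B.

### 3.3 Screening Within a Solver

**Algorithm 1** Dynamic Gap Safe screening for NMF.

*Input:* $Y$, $\tau$, a feasible $U$, and a step size $1/\ell_0$. Start with $\mathcal Z=\mathcal P=\emptyset$, and repeat the following steps until $\mathcal Z\cup\mathcal P$ contains every entry.

1. *Solver update.* Set $U\leftarrow[U-\nabla P(U)/\ell_0]^+$, with the entries in $\mathcal Z$ set to zero.
2. *Initial sphere.* Compute $\eta$, $\kappa=\hat\kappa$ and $r=4L\eta$. If $\sigma=0$, $\eta>1/2$ or $\alpha(r)\le0$, return to step 1.
3. *Refinement.* Set $r\leftarrow\min\{r,\,2\chi(U)/\alpha(r)\}$, once or several times.
4. *Tests.* Set $\mathcal Z\leftarrow\{e:\nabla P(U)_e>r\,\mathrm{Lip}(r)\}$ and $\mathcal P\leftarrow\{e:U_e>r\}$.

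The two sets are recomputed rather than accumulated, so they always refer to one ordering of the components. For every $Y$, they are correct for all global minimizers. If the algorithm stops, $\mathcal Z$ is the exact zero pattern of every global minimizer, up to that ordering.

## 4 Notable Particular Cases

### 4.1 Noisy Products of Random Factors

Let $K\ge3$ and $m\le n$. Call a law on $[0,B]$ *admissible* if a variable $x$ with that law satisfies

$$
\mathbb E x=1,\qquad \Pr(x\ne0)\le\frac{1-\tau}2,\qquad \Pr(0<x\le t)\le Bt\quad\text{for all }t>0.
$$

Rescaled Bernoulli and Bernoulli–uniform laws of density below $1/2$ are examples.

Let $\Omega\in\mathbb R^{m\times K}$ and $\Omega'\in\mathbb R^{n\times K}$ have i.i.d. entries from two admissible laws, which may differ. Let $Z$ have i.i.d. standard Gaussian entries, the three matrices being independent. The data are

$$
Y=W^\circ H^{\circ\mathsf T}+\frac{\nu}{\sqrt n}Z,\qquad U^\circ=(W^\circ,H^\circ)=\Big(\frac{\Omega}{\sqrt m},\frac{\Omega'}{\sqrt n}\Big). \tag{5}
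$$

**Theorem 7.** *There is an absolute constant $C$ with the following property. Let $M=KB/\tau$, and let $Y$ follow (5) with $0<\nu\le M^{-C}$. Run Algorithm 1 with $\ell_0=12(K+B)$ from the initialization of Appendix C.4. With probability at least $1-M^C/m$:*

1. *Problem (1) has a unique global minimizer up to equivalence.*
2. *Every iteration $t\ge M^C\log(1/\nu)$ produces a safe sphere of radius at most $M^C\exp(-t/M^C)$.*
3. *The algorithm stops within $M^C\log(n/\nu)$ iterations. It has then certified which entries of the global minimizer are zero and which are positive.*

It suffices to search over witnesses of norm at most $K+1$, and to solve the convex programs to additive accuracy $M^{-C}$, rounding each $c_a$ down. The initialization and each iteration then take polynomial time, where we count real arithmetic operations and treat the SVD as a primitive. The algorithm uses $K$, $B$ and $\tau$, but neither $\nu$ nor the two laws. Its certificate is valid whether or not (5) holds.

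### 4.2 Discussion

**Rank and density.** For fixed laws, $K$ may be a small power of $m$. Once $K\gg\log n$, with high probability every row of each factor has order $K$ non-zero entries, and the product has no zero entry. The instances are then far from separable.

**Noise.** We have $\sqrt{mn}\,Y=\Omega\Omega'^{\mathsf T}+\nu\sqrt m\,Z$. The noise in one entry may therefore reach $\sqrt m/M^C$, while the signal is at most $KB^2$.

Up to a power of $M$, this is the whole range in which the factors can be estimated. Indeed, even if $W^\circ$ is known, row $\omega'_j$ of $\Omega'$ is observed only through $W^\circ\omega'_j+\nu z_j$, with $z_j$ standard Gaussian.

The minimizer of (1) does not share the zero pattern of $U^\circ$. Its zeros depend on the noise, and the main task in the proof is to show that they still make it rigid.

**Separable factors.** If $W$ has a positive multiple of every $e_k^{\mathsf T}$ among its rows, it has a witness with error zero. This follows from (4), written as $\Phi(q)=\sum_kq_k\,\mathbb E[b_kS_b(q)]/p$.

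**Sparse NMF.** If the columns of $W$ sum to one, then $\lambda\|H\|_1=\lambda\langle\mathbf 1\mathbf 1^{\mathsf T},WH^{\mathsf T}\rangle$. The penalized problem is thus (1) with data $Y-\lambda\mathbf 1\mathbf 1^{\mathsf T}$, and Sections 2 and 3 apply unchanged.

**$\beta$-divergences.** Let $F(X)=\sum_{ij}d_\beta(Y_{ij}\,|\,X_{ij}+\epsilon_0)$, with $\beta\in[1,2]$, $Y\ge0$ and $\epsilon_0>0$. If $F(X')\le F(X)$, then $X'_{ij}+\epsilon_0\le z_{ij}$, where $z_{ij}$ is the largest root of $d_\beta(Y_{ij}\,|\,z)=F(X)$. On this box, $F$ is strongly convex with constant

$$
\mu=\min_{ij}\big\{(\beta-1)z_{ij}^{\beta-2}+(2-\beta)Y_{ij}z_{ij}^{\beta-3}\big\},
$$

which is positive if $\beta>1$ or $Y>0$.

For $P=F/\mu$ and $R=-\nabla F(X)/\mu$, the equality in (2) becomes "$\ge$" on the sublevel set. Theorems 4 and 5 use nothing more, so they remain valid. Proposition 2 holds with any Lipschitz constant of $\nabla P$ on the feasible part of the sphere. Theorem 7 is proved only for the quadratic loss.

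**Multiplicative updates.** A strictly positive iterate has $\kappa(U)=0$ when $K\ge2$. One can apply the tests to a thresholded copy instead. The threshold needs no justification, because the theorems hold at every feasible point.

## 5 Conclusion

Gap Safe screening extends to NMF with its original meaning: the discarded entries vanish in every global minimizer. A cubic witness supplies the initial safe set, and the zeros of the iterate supply curvature within it. On noisy products of random factors, the resulting rule certifies the global minimizer and its support in polynomial time.

These results are theoretical. The exponent $C$ has not been optimized, and one evaluation of the certificate costs much more than a solver step, so we claim no practical speedup. Densities of at least $1/2$ remain open, as does an analogue of Theorem 7 for the Kullback–Leibler loss with Poisson noise.

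## Appendix A. Proof of Theorem 4

The assumption $\eta\le1/2$ gives $\varepsilon\le\eta/6\le1/12$ and $\delta\le1/36$. Let $U'=(W',H')$ be feasible with $P(U')\le P(U)$.

**Step 1: the products are close.** The matrix $X'-X$ has rank at most $2K$. By (2),

$$
\|X'-X\|^2\le2\langle R,X'-X\rangle\le2\sqrt{2K}\,\|R\|_{\rm op}\|X'-X\| .
$$

Hence $\|X'-X\|\le\varepsilon\sigma^2$.

**Step 2: a change of basis.** Let $Q=W^\dagger W'$ and $\tilde Q=H^\dagger H'$. Then

$$
Q\tilde Q^{\mathsf T}=W^\dagger X'H^{\dagger\mathsf T}=I+N,\qquad\|N\|\le\varepsilon .
$$

So $Q$ and $\tilde Q$ are invertible, and $U'$ has no zero column. The matrix

$$
(I-WW^\dagger)W'\tilde Q^{\mathsf T}=(I-WW^\dagger)(X'-X)H^{\dagger\mathsf T}
$$

has norm at most $\varepsilon\sigma$, and $\tilde Q^{-\mathsf T}=(I+N)^{-1}Q$. Together with the same argument for $H'$, this gives

$$
W'=(W+E_W)Q,\qquad H'=(H+E_H)\tilde Q,\qquad\|E_W\|,\|E_H\|\le2\varepsilon\sigma .
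$$

Rescale $U'$ so that the columns $q_k$ of $Q$ have unit norm. Write the columns of $\tilde Q$ as $\gamma_k\tilde q_k$, with $\gamma_k>0$ and $\|\tilde q_k\|=1$. Then

$$
\sum_k\gamma_kq_k\tilde q_k^{\mathsf T}=I+N. \tag{6}
$$

Removing one term from this sum leaves a singular matrix, so $\gamma_k\ge1-\varepsilon$.

**Step 3: using the witnesses.** We have $(W+E_W)q_k\ge0$ and $0\le S_i(q_k)\le2\|S_i\|$. By Cauchy–Schwarz,

$$
\Phi(q_k)\ge-\zeta(W,S)-\sum_i(E_Wq_k)_iS_i(q_k)\ge-\delta .
$$

Likewise, $\Phi(\tilde q_k)\ge-\delta$.

Let $\pi(k)$ be the index of a largest entry of $q_k$. Put $a_k=\|q_k-e_{\pi(k)}\|^2$ and $b_k=\|q_k-\tilde q_k\|^2$. The sum of the cubes of a unit vector is at most its largest entry, which for $q_k$ equals $1-a_k/2$. So (3) gives

$$
\mathbf 1^{\mathsf T}q_k\ge1-\delta+\tau a_k/2,\qquad\mathbf 1^{\mathsf T}\tilde q_k\ge1-\delta .
$$

Since $q_k^{\mathsf T}\tilde q_k=1-b_k/2$, it follows that

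$$
q_k^{\mathsf T}(\mathbf 1\mathbf 1^{\mathsf T}-I)\tilde q_k\ge-2\delta+\tfrac12(1-\delta)\tau(a_k+b_k). \tag{7}
$$

**Step 4: summing over the components.** Pairing (6) with $\mathbf 1\mathbf 1^{\mathsf T}$ gives $(1-\delta)^2\sum_k\gamma_k\le K(1+\varepsilon)$, so $\sum_k\gamma_k\le3K/2$. Pairing (6) with the traceless matrix $\mathbf 1\mathbf 1^{\mathsf T}-I$ gives at most $K\varepsilon$. Thus (7) implies

$$
\sum_k\gamma_k(a_k+b_k)\le\frac{2K(\varepsilon+3\delta)}{(1-\delta)\tau}\le0.7\,\eta^2 .
$$

In particular, $\sum_ka_k\le\eta^2$.

Suppose that some index $j$ is not in the range of $\pi$. Entry $(j,j)$ of (6) would then give

$$
\tfrac{11}{12}\le\sum_k\gamma_k\sqrt{a_k}\big(\sqrt{a_k}+\sqrt{b_k}\big)\le\tfrac32\cdot0.7\,\eta^2,
$$

which is false. Hence $\pi$ is a permutation. After reordering the components, $Q=I+T$ with $\|T\|\le\eta$.

**Step 5: the radius.** We have $\tilde Q^{\mathsf T}-I=(I+T)^{-1}(N-T)$, whose norm is at most $7\eta/3$. Therefore

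$$
\|W'-W\|\le L\eta+3\varepsilon\sigma\le1.5L\eta,\qquad
\|H'-H\|\le\tfrac73L\eta+\tfrac{13}3\varepsilon\sigma\le3.1L\eta .
$$

This gives $\|U'-U\|\le4L\eta$. ∎

## Appendix B. Proofs of the Local Results

### B.1 Proof of Proposition 2

At $V\in\mathcal B(U,r)$, with residual $R_V$, the Hessian of $P$ is the quadratic form

$$
\Delta\mapsto\|J_V\Delta\|^2-2\langle R_V,\Delta_W\Delta_H^{\mathsf T}\rangle .
$$

We have $\|J_V\Delta\|^2\le2(L+r)^2\|\Delta\|^2$ and $\|R_V\|_{\rm op}\le\|R\|_{\rm op}+(L+r)^2$. So $\nabla P$ is $\mathrm{Lip}(r)$-Lipschitz on the ball.

Take a representative $U^\star$ in the ball. The first test gives $\nabla P(U^\star)_e>0$, which forces $U_e^\star=0$. The second follows from $|U_e^\star-U_e|\le r$. ∎

### B.2 Proof of Theorem 5

Let $U'$ be feasible with $P(U')\le P(U)$. Take a representative in $\mathcal B(U,r)$, and replace it by its rescaling closest to $U$. This rescaling exists because no column vanishes. Let $\Delta=U'-U\in\mathcal T_U$ and $d=\|\Delta\|\le r$.

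Optimality of the scaling means $\operatorname{diag}(W'^{\mathsf T}\Delta_W-H'^{\mathsf T}\Delta_H)=0$. Hence

$$
\mathrm{bal}_U(\Delta)=\operatorname{diag}(\Delta_H^{\mathsf T}\Delta_H-\Delta_W^{\mathsf T}\Delta_W),
$$

which has norm at most $d^2$. Also $\|J_U\Delta\|\le\|X'-X\|+d^2/2$. By the definition of $\kappa(U)$,

$$
\|X'-X\|\ge(\kappa(U)-2d)\,d. \tag{8}
$$

Now (2) gives

$$
0\ge P(U')-P(U)\ge-\chi(U)\,d+\tfrac12\alpha(r)\,d^2 .
$$

This implies $d\le2\chi(U)/\alpha(r)$. Minimizing the right-hand side over $d$ gives the bound on $P(U)-P^\star$. ∎

### B.3 Proof of Proposition 6

A pair $\Delta$ is orthogonal to $\mathcal N_U$ exactly when $W^{\mathsf T}\Delta_W=\Delta_H^{\mathsf T}H$. In that case, the cross term of $\|J_U\Delta\|^2$ equals $2\|W^{\mathsf T}\Delta_W\|^2\ge0$. Writing $\Delta^\perp$ for the component of any $\Delta$ orthogonal to $\mathcal N_U$, we get

$$
\|J_U\Delta\|\ge\sigma\|\Delta^\perp\|. \tag{9}
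$$

For $\Delta\in\mathcal T_U$, homogeneity gives $c_a|\langle\pi_a,\Delta\rangle|\le\|\Delta\|_U$. Summing squares yields $\hat\kappa\|\Delta\|\le\|\Delta\|_U$, which is the upper bound on $\hat\kappa$. The lower bound follows from $c_a\ge\kappa(U)$. ∎

## Appendix C. Proof of Theorem 7

We write $a\lesssim b$, or $b\gtrsim a$, if $a\le M^cb$ for an absolute constant $c$. The notation $O(b)$ stands for a quantity of norm $\lesssim b$. Numerical constants are absorbed because $M\ge6$.

We choose $\rho=M^{-c_0}$, then $\theta=M^{-c_1}$, and finally $C$. Each exponent is taken sufficiently large in terms of the earlier ones. **The exponents hidden in $\lesssim$ do not depend on these choices.** We may assume $m\ge M^C$.

Let $\omega,\omega'\in\mathbb R^K$ be generic rows of $\Omega,\Omega'$. Their second moments are

$$
G=\mathbb E\,\omega\omega^{\mathsf T}=vI+\mathbf 1\mathbf 1^{\mathsf T},\qquad G'=\mathbb E\,\omega'\omega'^{\mathsf T}=v'I+\mathbf 1\mathbf 1^{\mathsf T}.
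$$

Cauchy–Schwarz gives $1+2\tau\le v,v'$, and boundedness gives $v,v'\le B-1$. Also $\Pr(\omega_k\ge1)\ge1/(2B)$, because values below one contribute at most $1/2$ to the mean.

The proof first solves a linearized problem in the infinite-sample limit. Its solution provides an almost stationary point of (1), and its multipliers show that this point is rigid. They play the role of a self-stress in tensegrity theory (Roth and Whiteley, 1981). The safe sphere then transfers these properties to the true minimizer.

### C.1 The Linearized Problem

Let $g\sim\mathcal N(0,\frac mnG')$ and $g'\sim\mathcal N(0,G)$, with $\omega,g,\omega',g'$ independent.

**Lemma 8.** *There are $\mathbb R^K$-valued functions $\xi,\Lambda$ of $(\omega,g)$, and $\xi',\Lambda'$ of $(\omega',g')$, with the following properties. Put $A=\mathbb E\,\omega\xi^{\mathsf T}$ and $A'=\mathbb E\,\omega'\xi'^{\mathsf T}$.*

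(a) *$\Lambda\ge0$. If $\omega_l>0$, then $\Lambda_l=0$. If $\omega_l=0$, then $\xi_l\ge0$ and $\Lambda_l\xi_l=0$.*

(b) *$\Lambda=G'\xi+A'\omega-g+\theta^2\xi$.*

(c) *$\mathbb E\|\Lambda\|^2\lesssim1$, $\ \|\xi\|\lesssim\|g\|+1/\theta$, and $\|\mathbb E\,\omega\Lambda^{\mathsf T}-\mathbb E\,\Lambda'\omega'^{\mathsf T}\|\lesssim\theta$.*

*These statements also hold with primed and unprimed symbols exchanged. On at least one of the two sides, we have in addition:*

(d) *$x^{\mathsf T}\,\mathbb E[\Lambda_l\,\omega\omega^{\mathsf T}]\,x\gtrsim\sum_{k\ne l}x_k^2$ for all $l$ and all $x\in\mathbb R^K$.*

*Proof.* Define

$$
\mathcal R=\xi^{\mathsf T}\omega'+\omega^{\mathsf T}\xi'-g^{\mathsf T}G'^{-1}\omega'-\omega^{\mathsf T}G^{-1}g' .
$$

Minimize $\mathbb E\mathcal R^2+\theta^2\,\mathbb E(\|\xi\|^2+\|\xi'\|^2)$ over square-integrable $\xi,\xi'$ that are non-negative on the zero coordinates of $\omega,\omega'$ respectively. This is a strongly convex problem on a closed convex cone in a Hilbert space, so it has a unique solution.

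Set $\Lambda=\mathbb E[\mathcal R\omega'\mid\omega,g]+\theta^2\xi$, and define $\Lambda'$ symmetrically. Expanding the conditional expectation gives (b). The optimality conditions are (a).

*Proof of (c).* The objective at zero equals $(1+m/n)K\le2K$. Hence

$$
\mathbb E\mathcal R^2\le2K,\qquad \mathbb E\|\xi\|^2\le2K/\theta^2,\qquad\|A\|,\|A'\|\lesssim1/\theta .
$$

This bounds $\mathbb E\|\Lambda\|^2$. It also shows that $\mathbb E\,\omega\Lambda^{\mathsf T}$ and $\mathbb E\,\Lambda'\omega'^{\mathsf T}$ both equal $\mathbb E[\mathcal R\,\omega\omega'^{\mathsf T}]+O(\theta)$. Finally, multiply (b) by $\xi^{\mathsf T}$ and use $\xi^{\mathsf T}\Lambda=0$ and $G'\succeq I$. This gives $\|\xi\|\le\|g-A'\omega\|$.

*Proof of (d).* By uniqueness, the solution is equivariant under simultaneous permutations of the $K$ coordinates. So $A$, $A'$ and $\mathbb E\,\Lambda\omega^{\mathsf T}$ are linear combinations of $I$ and $\mathbf 1\mathbf 1^{\mathsf T}$, and they commute with $G$ and $G'$. By (a), $\mathbb E\,\Lambda\omega^{\mathsf T}=\mu(\mathbf 1\mathbf 1^{\mathsf T}-I)$ for some $\mu\ge0$.

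Let $T=-G'^{-1}A'$ and $T'=-G^{-1}A$, with off-diagonal entries $t$ and $t'$. Equation (b) reads

$$
\xi=G'^{-1}g+T\omega+G'^{-1}(\Lambda-\theta^2\xi). \tag{10}
$$

Multiplying by $\omega^{\mathsf T}$ and taking expectations gives

$$
T+T'=-\mu\,(GG')^{-1}(\mathbf 1\mathbf 1^{\mathsf T}-I)+O(\theta).
$$

The matrix $(GG')^{-1}(\mathbf 1\mathbf 1^{\mathsf T}-I)$ has a positive eigenvalue on $\mathbf 1$ and a negative one on $\mathbf 1^\perp$. Its off-diagonal entries are therefore positive, and $[t+t']^+\lesssim\theta$.

The matrix $G'^{-1}$ has negative off-diagonal entries and diagonal entries at most one. So $(G'^{-1}\Lambda)_l\le\Lambda_l$. When $\omega_l=0$, equation (10) and $\xi_l\ge0$ give

$$
\Lambda_l\ge-(G'^{-1}g)_l-t\,\mathbf 1^{\mathsf T}\omega-\theta^2\|\xi\|. \tag{11}
$$

The same inequality holds on the primed side.

Fix distinct indices $j,k,l$. The event $\mathcal A=\{\omega_j=\omega_l=0,\ \omega_k\ge1\}$ has probability at least $1/(8B)$, and so does its primed version $\mathcal A'$. Let $t_0=1/(2KB^{3/2})$. There are two cases.

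- Suppose $t'\le t_0$. Then $t'\mathbf 1^{\mathsf T}\omega'\le1/(2\sqrt B)$. The centered Gaussian $(G^{-1}g')_l$ has variance $(G^{-1})_{ll}\ge1/B$. It lies below $-1/\sqrt B$ with probability at least $0.15$, independently of $\omega'$. By (11), $\mathbb E[\Lambda'_l1_{\mathcal A'}]\gtrsim1$.
- Suppose $t'>t_0$. Then $t\le-t_0/2$. With probability $1/2$ we have $(G'^{-1}g)_l\le0$, independently of $\omega$. By (11), $\mathbb E[\Lambda_l1_{\mathcal A}]\gtrsim1$.

In both cases, the last term of (11) has expectation $O(\theta)$ and is absorbed.

Work on the side selected by these cases. Row and column $l$ of $\mathbb E[\Lambda_l\omega\omega^{\mathsf T}]$ vanish. By equivariance, the remaining block is $a_1I+a_2\mathbf 1\mathbf 1^{\mathsf T}$, with $a_2\ge0$ and

$$
a_1=\tfrac12\mathbb E\big[\Lambda_l(\omega_k-\omega_j)^2\big]\ge\tfrac12\mathbb E[\Lambda_l1_{\mathcal A}]\gtrsim1. \qquad\blacksquare
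$$

### C.2 A Reference Point

For a matrix $T$, let $T_{\rm off}$ denote its off-diagonal part.

**Lemma 9.** *There is an event $\mathcal G$, of probability at least $1-M^C/(2m)$, on which the following hold.*

(a) *$\|Y-W^\circ H^{\circ\mathsf T}\|_{\rm op}\le3\nu$. At $U^\circ$ we have $\sigma\ge3/4$ and $L^2\le K+B$. Both factors have witnesses of norm at most $K+1$ and error $\lesssim\theta$.*

(b) *There are a feasible $\bar U$, and a pair $\bar\Lambda\ge0$ vanishing on the support of $\bar U$, such that*

$$
\|\bar U-U^\circ\|\le\theta,\qquad\|\bar\Lambda\|\lesssim1,\qquad\|\nabla P(\bar U)-\nu\bar\Lambda\|\lesssim\nu\theta .
$$

(c) *If $\|T\|\le2$ and $V=\Gamma_{U^\circ}(T)$, then $|\langle\bar\Lambda,V\rangle|\lesssim\theta$ and $\langle\bar\Lambda,|V|\rangle\gtrsim\|T_{\rm off}\|^2$.*

*Proof.* Write $H^\circ=O_H(H^{\circ\mathsf T}H^\circ)^{1/2}$, where $O_H$ has orthonormal columns. The rows $z_i$ of $ZO_H$ are i.i.d. standard Gaussian vectors, independent of both factors. With $g_i=\sqrt{m/n}\,G'^{1/2}z_i$, the pairs $(\omega_i,g_i)$ are i.i.d. copies of $(\omega,g)$.

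Define $g'_j=G^{1/2}z'_j$ in the same way, from $Z^{\mathsf T}$ and $W^\circ$. The two samples are dependent, but we only average within each of them.

Let $\bar\Delta$ have rows $\xi(\omega_i,g_i)/\sqrt m$ and $\xi'(\omega'_j,g'_j)/\sqrt n$. Define $\bar\Lambda$ from $\Lambda,\Lambda'$ in the same way, and put

$$
\bar U=[U^\circ+\nu\bar\Delta]^+ .
$$

By Lemma 8(a), $\bar\Lambda$ vanishes on the support of $\bar U$.

Taking the positive part only affects coordinates with $0<\omega_k<\nu|\xi_k|$. This event has probability at most $B\sqrt\nu+\nu\,\mathbb E\xi_k^2$. By Cauchy–Schwarz and Lemma 8(c), for $C$ large,

$$
\mathbb E\,\psi\le\theta^4,\qquad\text{where }\psi=\sum_k\xi_k^2\,1_{\{0<\omega_k<\nu|\xi_k|\}} .
$$

Using independent auxiliary coins, enlarge the support indicator of $\omega_i$ to a vector $b_i$ with independent Bernoulli$(p)$ entries. Then $\mathbb E[\omega_i\mid b_i]=b_i/p$, so (4) gives

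$$
\mathbb E\big[(\omega_i^{\mathsf T}q)S_{b_i}(q)\big]=\Phi(q).
$$

The witness $S_i=S_{b_i}/\sqrt m$ has norm at most $K+1$.

Let $\mathcal G$ be the event that $\|Z\|_{\rm op}\le3\sqrt n$ and that, on both sides, each of the following has empirical mean within $\theta^4$ of its expectation:

- the monomials in $\omega$ of degree at most three;
- the coefficients of $(\omega^{\mathsf T}q)S_b(q)$;
- the entries of $\omega\xi^{\mathsf T}$, $\omega\Lambda^{\mathsf T}$ and $\Lambda_l\omega\omega^{\mathsf T}$;
- the quantities $\|z\|^2$, $\|\xi\|^2$, $\|\Lambda\|^2$ and $\psi$.

There are $\lesssim1$ such variables, each of variance $\lesssim\theta^{-4}$. Chebyshev's inequality, together with the standard bound $\Pr(\|Z\|_{\rm op}>3\sqrt n)\le e^{-n/2}$, gives the stated probability. Part (a) follows from the definition of $\mathcal G$.

*Proof of (b).* On $\mathcal G$, we have $\|\bar\Lambda\|\lesssim1$, $\|\bar\Delta\|\lesssim1/\theta$, and $\bar U-U^\circ=\nu(\bar\Delta+O(\theta^2))$. In particular, $\|\bar U-U^\circ\|\le\theta$. Expanding the gradient about $U^\circ$ gives

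$$
\nu^{-1}\nabla P(\bar U)=J_{U^\circ}^*\big(J_{U^\circ}\bar\Delta-Z/\sqrt n\big)+O(\theta^2+\nu/\theta^2).
$$

Row $i$ of the $W$-block of the main term is $1/\sqrt m$ times

$$
H^{\circ\mathsf T}H^\circ\,\xi(\omega_i,g_i)+H^{\circ\mathsf T}\bar\Delta_H\,\omega_i-\sqrt{m/n}\,(H^{\circ\mathsf T}H^\circ)^{1/2}z_i .
$$

The three empirical matrices in this expression are within $O(\theta^4)$ of $G'$, $A'$ and $G'^{1/2}$. The $H$-block is analogous. By Lemma 8(b),

$$
\nu^{-1}\nabla P(\bar U)=\bar\Lambda-\theta^2\bar\Delta+O(\theta)=\bar\Lambda+O(\theta).
$$

*Proof of (c).* By Lemma 8(c),

$$
\langle\bar\Lambda,V\rangle=\langle W^{\circ\mathsf T}\bar\Lambda_W-\bar\Lambda_H^{\mathsf T}H^\circ,\,T\rangle=O(\theta).
$$

Suppose that Lemma 8(d) holds on the unprimed side, and let $T_l$ be column $l$ of $T$. Since $|\omega_i^{\mathsf T}T_l|\le2B\sqrt K$,

$$
\langle\bar\Lambda,|V|\rangle\ge\frac1{2B\sqrt K}\sum_lT_l^{\mathsf T}\Big(\frac1m\sum_i\Lambda_l(\omega_i,g_i)\,\omega_i\omega_i^{\mathsf T}\Big)T_l .
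$$

The matrix in parentheses has zero row and column $l$, and is within $K\theta^4$ of its mean. So the right-hand side is $\gtrsim\|T_{\rm off}\|^2$. If Lemma 8(d) holds on the primed side, use the rows of $T$ instead. ∎

### C.3 Points at Which the Certificate Succeeds

We now work on $\mathcal G$. Call a feasible $U$ *regular* if

$$
\|U-U^\circ\|\le\rho\qquad\text{and}\qquad\|\bar\Lambda_{\operatorname{supp}U}\|\le\rho .
$$

**Lemma 10.** *At every regular point, $\hat\kappa\gtrsim1$ and step 2 of Algorithm 1 succeeds with $\alpha(4L\eta)\gtrsim1$. The refined radius is $\lesssim\chi(U)$.*

*Proof.* We have $\sigma\ge1/2$ and $L\lesssim1$. Let $\Delta\in\mathcal T_U$ have unit norm, and put $s=\|\Delta\|_U$. Write $\Delta=\Gamma_U(T)+\Delta^\perp$. Then $\|T\|\le2$, and $\|\Delta^\perp\|\le2s$ by (9). Hence $V=\Gamma_{U^\circ}(T)$ satisfies $\|V-\Delta\|\le2s+2\rho$.

The pair $\Delta$ is non-negative outside the support of $U$. Therefore

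$$
\langle\bar\Lambda,[V]^-\rangle\le\|\bar\Lambda\|\,\|V-\Delta\|+\rho\lesssim s+\rho .
$$

Since $|V|=V+2[V]^-$, Lemma 9(c) gives $\|T_{\rm off}\|^2\lesssim s+\rho$.

For diagonal $D$, entry $k$ of $\mathrm{bal}_U(\Gamma_U(D))$ is $(\|We_k\|^2+\|He_k\|^2)D_{kk}$. It follows that $\|T-T_{\rm off}\|\lesssim s+\|T_{\rm off}\|$. Combining these bounds,

$$
1=\|\Delta\|\lesssim s+\sqrt{s+\rho}\,.
$$

For $c_0$ large, this forces $s\gtrsim1$. So $\kappa(U)\gtrsim1$, and $\hat\kappa\gtrsim1$ by Proposition 6.

At any feasible point within $\rho$ of $U^\circ$, we have $\|R\|_{\rm op}\lesssim\rho$, and the witnesses of Lemma 9(a) have error $\lesssim\rho$. Hence $4L\eta\lesssim\sqrt\rho$. For $c_0$ large, we get $\eta\le1/2$ and $\alpha(4L\eta)\ge\hat\kappa^2/8$. Theorem 5 gives the radius. ∎

### C.4 Initialization

We use the method of moments, and the following result of Anandkumar et al. (2014, Theorem 5.1).

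> Suppose that a symmetric tensor is within $\epsilon$, in operator norm, of $\sum_{k\le K}\lambda a_k^{\otimes3}$, where the $a_k$ are orthonormal, $\lambda>0$, and $\epsilon\le c\lambda/K$ for an absolute constant $c$. With probability at least $1-1/m$, the robust tensor power method returns the $a_k$ up to permutation, each with error at most $8\epsilon/\lambda$. Its cost is polynomial in $K$, $\log m$ and $\log(\lambda/\epsilon)$.

The initialization has four steps.

1. Let $O_Y$ contain the top $K$ left singular vectors of $Y$. Project each row of $\sqrt m\,O_Y$ onto the ball of radius $2B\sqrt K$.
2. Compute the empirical covariance $\hat\Sigma$ and the centered third moment of these rows. Whiten the latter by $\hat\Sigma^{-1/2}$, and decompose it to obtain vectors $\hat a_k$.
3. Let $\tilde W$ have columns $O_Y\hat\Sigma^{-1/2}\hat a_k$, each rescaled to sum to $\sqrt m$.
4. Return $U_0=\big([\tilde W]^+,\ [Y^{\mathsf T}\tilde W(\tilde W^{\mathsf T}\tilde W)^{-1}]^+\big)$.

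**Lemma 11.** *On $\mathcal G$, with probability at least $1-1/m$, we have $\|U_0-U^\circ\|\lesssim\theta$ after reordering the components.*

*Proof.* By optimality of the truncated SVD, $\|(I-O_YO_Y^{\mathsf T})W^\circ H^{\circ\mathsf T}\|_{\rm op}\le6\nu$. So $F=O_Y^{\mathsf T}W^\circ$ satisfies

$$
\|F\|_{\rm op}\lesssim1,\qquad\|F^{-1}\|_{\rm op}\le2,\qquad\|O_Y-W^\circ F^{-1}\|\lesssim\nu .
$$

The vectors $F^{-\mathsf T}\omega_i$ lie in the ball of step 1. The projected rows are therefore bounded and within $O(\nu)$ of these vectors in root mean square.

Their centered moments of orders two and three are thus within $O(\theta)$ of

$$
\Sigma=vF^{-\mathsf T}F^{-1}\qquad\text{and}\qquad \mu_3\sum_k(F^{-\mathsf T}e_k)^{\otimes3},
$$

where $\mu_3$ is the third central moment of $\omega_1$. Non-negativity gives $\mathbb E\,\omega_1^3\ge(\mathbb E\,\omega_1^2)^2$, so $\mu_3\ge v(v-1)\ge2\tau$.

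The vectors $a_k=\sqrt v\,\Sigma^{-1/2}F^{-\mathsf T}e_k$ are orthonormal. The whitened tensor is within $O(\theta)$ of $\mu_3v^{-3/2}\sum_ka_k^{\otimes3}$. The cited theorem gives $\hat a_k=a_k+O(\theta)$.

Finally, $W^\circ F^{-1}\Sigma^{-1/2}a_k=W^\circ e_k/\sqrt v$, and the columns of $W^\circ$ sum to $\sqrt m\,(1+O(\theta))$. Hence $\tilde W=W^\circ+O(\theta)$, and the least-squares factor in step 4 is $H^\circ+O(\theta)$. Taking positive parts does not increase the error. ∎

### C.5 Uniqueness

The point $\bar U$ is regular, and $\chi(\bar U)\lesssim\nu\theta$ by Lemma 9(b). By Lemma 10, some global minimizer $U^\star$ satisfies $\|U^\star-\bar U\|\lesssim\nu\theta$. The gradient is $\ell_0$-Lipschitz on $\mathcal B(U^\circ,1)$ by Appendix B.1. Therefore

$$
\nabla P(U^\star)=\nu\bar\Lambda+O(\nu\theta). \tag{12}
$$

The left-hand side vanishes on the support of $U^\star$, so $\|\bar\Lambda_{\operatorname{supp}U^\star}\|\lesssim\theta$. Thus $U^\star$ is regular. Since $\chi(U^\star)=0$, its safe sphere has radius zero. This proves part 1.

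### C.6 Linear Convergence of the Certified Radius

Let $V_t$ be the rescaling of $U^\star$ closest to the iterate $U_t$, and let $d_t=\|U_t-V_t\|$. Lemma 11 gives $d_0\lesssim\theta$. We argue by induction, assuming that the iterates up to $U_t$ are within $\rho/2$ of $U^\circ$ and that $d_t\le d_0$.

All safe spheres produced so far have radius $\lesssim\sqrt\rho$. As $\sigma_K(W^\star)\ge1/2$, they contain no nontrivial reordering of a rescaling of $U^\star$. So $V_t$ vanishes on $\mathcal Z$, and it belongs to the face onto which step 1 projects.

The point $V_t$ is regular. Optimality of its scaling gives $\mathrm{bal}_{V_t}(U_t-V_t)=0$. The products of $U_t$ and $V_t$ therefore differ by at least $(\kappa(V_t)-d_t/2)d_t$. Applying (2) at $U_t$ gives

$$
P^\star\ge P(U_t)+\langle\nabla P(U_t),V_t-U_t\rangle+\tfrac12\alpha_0d_t^2,\qquad\text{with }\alpha_0\gtrsim1 .
$$

The projection is non-expansive and $\|\nabla P(U_t)\|\lesssim\rho$, so $U_{t+1}\in\mathcal B(U^\circ,1)$. The descent lemma and the optimality of the projection give

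$$
P(U_{t+1})\le P(U_t)+\langle\nabla P(U_t),V_t-U_t\rangle+\tfrac12\ell_0\big(d_t^2-\|U_{t+1}-V_t\|^2\big).
$$

Since $P(U_{t+1})\ge P^\star$, these two inequalities imply

$$
d_{t+1}^2\le\|U_{t+1}-V_t\|^2\le(1-\alpha_0/\ell_0)\,d_t^2. \tag{13}
$$

The total displacement is at most $\sum_t2d_t\lesssim\theta$, which closes the induction.

Outside $\mathcal Z$, the pair $\nabla P(U_t)+\ell_0(U_{t+1}-U_t)$ is non-negative and vanishes on the support of $U_{t+1}$. On $\mathcal Z$, we use $\nabla P(V_t)\ge0$. Both pairs are within $O(d_t)$ of $\nabla P(U_{t+1})$, so $\chi(U_{t+1})\lesssim d_t$.

The scaling factors between $V_t$ and $U^\star$ are $1+O(\theta)$, so (12) also holds at $V_t$. Hence

$$
\nu\,\|\bar\Lambda_{\operatorname{supp}U_{t+1}}\|\lesssim\nu\theta+d_t .
$$

Once $d_t\le\nu\theta$, the iterate $U_{t+1}$ is regular, and its safe radius is $\lesssim d_t$. Part 2 now follows from (13).

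### C.7 Identification of Every Entry

Let $U^\star$ now denote the rescaling of the minimizer closest to $U^\circ$, and put $\gamma=\nu/n^3$. Call an entry $e$ *ambiguous* if $U^\star_e\le\gamma$ and $\nabla P(U^\star)_e\le\gamma$.

Suppose first that no entry is ambiguous. Rescaling from $U^\star$ to $V_t$ changes values and gradients by a factor of at most two. So every entry passes one of the tests as soon as $d_t$ and the radius are below $\gamma/M^c$, for a suitable absolute $c$. By Appendix C.6, this takes at most $M^C\log(n/\nu)$ iterations.

It remains to show that ambiguity is unlikely. Condition on the factors and the auxiliary coins. Let $e=(i,k)$ be an entry of $W$; entries of $H$ are treated in the same way. Put

$$
h=H^\circ(H^{\circ\mathsf T}H^\circ)^{-1}e_k,\qquad Y_s=Y+s\,e_ih^{\mathsf T},
$$

and let $P_s$ be the objective for the data $Y_s$.

If $U=U^\circ+O(\theta)$, then $H^{\mathsf T}h=e_k+O(\theta)$. Also $\|W^{\mathsf T}e_i\|\lesssim m^{-1/2}+\theta\lesssim\theta$. Writing $\mathbf 1_e$ for the indicator of the entry $e$, we obtain

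$$
\nabla P_s(U)=\nabla P(U)-s\,\mathbf 1_e+O(\theta|s|). \tag{14}
$$

Suppose that both $Y$ and $Y_s$ belong to $\mathcal G$ and make $e$ ambiguous. Let $U^1$ and $U^2$ be their minimizers, with $U^2$ rescaled to be closest to $U^1$. Put $\Delta=U^2-U^1$ and $d=\|\Delta\|$. Then $d\lesssim\theta$ and $|\Delta_e|\le2\gamma$. Since $U^1$ minimizes $P$, we also have $\langle\nabla P(U^1),\Delta\rangle\ge0$.

Apply (2) for $P_s$ at $U^1$, where the residual has spectral norm $\lesssim\theta$. Using (8), (14), $\kappa(U^1)\gtrsim1$ and $P_s(U^2)\le P_s(U^1)$, we get

$$
d^2\lesssim|s|\gamma+\theta|s|d,\qquad\text{hence}\qquad d\lesssim\sqrt{|s|\gamma}+\theta|s| .
$$

Entry $e$ of both $\nabla P(U^1)$ and $\nabla P_s(U^2)$ lies in $[0,2\gamma]$. So (14) also gives $|s|\lesssim\gamma+d+\theta|s|$. For $c_1$ large, these two bounds imply $|s|\lesssim\gamma$.

On each line parallel to $e_ih^{\mathsf T}$, the data that belong to $\mathcal G$ and make $e$ ambiguous thus occupy an interval of length $\lesssim\gamma$ in $s$. Along such a line, $s$ is Gaussian with standard deviation $\nu/(\sqrt n\,\|h\|)$. The probability that $\mathcal G$ holds and $e$ is ambiguous is therefore $\lesssim\gamma\sqrt n/\nu$.

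A union bound over at most $2nK$ entries gives probability $\lesssim n^{-3/2}$. Adding the failure probabilities of Lemmas 9 and 11 proves part 3 and the theorem. ∎
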